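# Linear Convergence of a Randomized Regularized Newton Method for Degenerate Polynomial and Analytic Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an explicit discretization of the Levenberg-Marquardt regularized Newton dynamics for a solvable monotone equation $F(x)=0$ in $\mathbb R^n$. Each iteration solves one linear system, backtracks, and shortens the step by a random factor. If $F$ is polynomial, the iterates converge R-linearly to a solution, almost surely and from any starting point. The asymptotic rate of the residual is bounded in terms of the dimension, the degree and one parameter of the method. If $F$ is real analytic, R-linear convergence holds with a probability that tends to one as the step tolerance tends to zero. We assume no nonsingularity, no error bound and no potential. The rates come from a compactness argument and are not explicit.

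## 1 Introduction

Along the continuous Newton flow the residual decays exponentially, however degenerate the solution is. Attouch and Svaiter [1], and then Attouch, Redont and Svaiter [2], showed that a Levenberg-Marquardt term makes this flow well posed and globally convergent for monotone operators. They wanted this term to be as small as possible, in order to retain the behavior of Newton's method, and [2] ends by asking how it should be chosen in discrete time.

Exponential decay is hard to preserve under discretization. Near a degenerate solution, the region in which the Jacobian gives a good model may be very thin, and the steps may shrink without limit. The linear or superlinear rates that we know of for Newton-type methods exclude this by some regularity assumption.

We show that no such assumption is needed when the monotone operator is polynomial or analytic. The result covers operators that are not gradients, such as those of saddle value problems. For these there is no objective function to decrease, and the main difficulty is to show that the discretization errors do not cancel the progress made.

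## 2 Preliminaries: Setting and Earlier Results

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone, with $Z=F^{-1}(0)\neq\emptyset$. The system studied in [1, 2] is

$$\lambda(t)\dot x(t)+\dot v(t)+v(t)=0,\qquad v(t)=F(x(t)). \tag{1}$$

Its trajectories converge when $\lambda$ is bounded and $\liminf\dot\lambda/\lambda>-1$, in particular when $\dot\lambda=-\gamma\lambda$ with $0<\gamma<1$. We apply Euler's method to this case.

**Algorithm.** Choose $x_0\in\mathbb R^n$, $\lambda_0>0$, $\gamma\in\,]0,1[$ and a tolerance $\rho>0$. Let $\tau_0,\tau_1,\dots$ be independent and uniform on $[1/2,1]$. At iteration $k$, compute

$$s_k=-(F'(x_k)+\lambda_kI)^{-1}F(x_k).$$

Let $\bar t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$M_k(ts_k)\le\rho\lambda_k,\quad\text{where}\quad M_k(u)=\langle F(x_k+u)-F(x_k),u\rangle+\lambda_k\|u\|^2. \tag{2}$$

Then set

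$$t_k=\tau_k\bar t_k,\qquad x_{k+1}=x_k+t_ks_k,\qquad \lambda_{k+1}=\frac{\lambda_k}{1+\gamma t_k}. \tag{3}$$

All rates are counted in iterations, that is, in linear systems solved.

The rule proposed in [2] takes $\lambda_k$ proportional to a power $\theta<1$ of the residual. For convex minimization, such rules give the rates $O(k^{-2})$ and $O(k^{-3})$ [3, 4]. They cannot give a linear rate in general. Indeed, for $F(x)=x^p$ with $p$ odd, the step is $O(|x_k|^{p(1-\theta)})$, which is $o(|x_k|)$ when $p$ is large. This is why (3) ties $\lambda_k$ to the accepted step lengths.

For monotone operators, Newton steps are usually globalized by a projection or an extragradient correction [5, 6]; see also [7]. The optimal dimension-free complexity is a negative power of the accuracy, and has recently been determined up to logarithmic factors [8, 9]. Faster convergence is known under error bounds [10, 11], locally at regular singularities [12], and for convex functions with a stable Hessian or a suitable quartic structure [13, 14]. In finite dimension the ellipsoid method converges linearly [15, 16]. Our results concern the Newton iteration itself.

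The paper is organized as follows.

1) Section 3 gives estimates for monotone polynomial maps that do not involve the size of their skew-symmetric linear part, followed by two rigidity lemmas.

2) Section 4 contains the central fact, Proposition 4.1. On average, either the steps are long, or the operator is nearly affine well beyond their length.

3) Section 5 proves linear convergence. It holds almost surely for polynomial $F$ (Theorem 5.1). For analytic $F$ it holds with probability close to one when $\rho$ is small (Theorem 5.2).

4) Section 6 treats convex-concave saddle value problems.

Three ideas are borrowed. Random relaxation of a line search was used for steepest descent by Raydan and Svaiter [17]. The affine normalization of sublevel sets comes from the theory of the Monge-Ampère equation [18]. Turning a sequence of rescalings into a stationary process is a method of Furstenberg [19]. We also use standard facts on semialgebraic functions [20], the Łojasiewicz inequality [21], and classical limit theorems of probability [22].

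## 3 Monotone Polynomial Maps

For a monotone map $\Phi$ on a Euclidean space and a linear map $G$ with values in that space, put

$$N^\Phi_x(u)=\langle\Phi(x+u)-\Phi(x),u\rangle,\qquad \Phi_{x,G}(z)=G^T\big(\Phi(x+Gz)-\Phi(x)\big).$$

We write $N^\Phi$ for $N^\Phi_0$, and drop the superscript when possible. The map $\Phi_{x,G}$ is monotone, and $N_x(\tau u)\ge\tau N_x(u)$ for $\tau\geq1$.

When $\Phi(0)=0$, we denote by $\Phi^\circ$ the map obtained by subtracting from $\Phi$ the skew-symmetric part of $\Phi'(0)$. It has the same functions $N_x$ as $\Phi$. Recall also that a monotone matrix and its transpose have the same kernel.

### 3.1 Uniform Estimates

**Lemma 3.1** *Let $\Phi$ be monotone and real analytic, with $\Phi(0)=0$ and $N(p)=0$. Then, for all $t$ and $x$,*

$$\Phi(tp)=t\Phi'(0)p,\qquad\langle\Phi(x),p\rangle=\langle\Phi'(0)x,p\rangle,\qquad N_x(p)=0.$$

*Proof* The nondecreasing analytic function $t\mapsto\langle\Phi(tp),p\rangle$ vanishes at $0$ and $1$, hence everywhere. For any $z$, the nonnegative function $\varepsilon\mapsto\langle\Phi(\varepsilon z)-\Phi(tp),\varepsilon z-tp\rangle$ therefore vanishes at $0$, and so does its derivative. This gives $\Phi(tp)=tb$ with $b=-\Phi'(0)^Tp$. Thus $b=\Phi'(0)p$ and $\langle b,p\rangle=0$.

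Finally, $\langle\Phi(x)-tb,x-tp\rangle$ is affine in $t$ and nonnegative. Its slope is zero, so $\langle\Phi(x),p\rangle=-\langle b,x\rangle$. The last two assertions follow. □

**Lemma 3.2** *Let $\Phi$ be a monotone polynomial map of degree at most $d$, with $\Phi(0)=0$. The following hold with constants depending only on $d$, and also on $l$ in (i) and on $\varepsilon$ in (iv).*

*(i) If each of the $l$ columns $g$ of $G$ satisfies $N(g)\le\delta$, then the coefficients of $(\Phi_{0,G})^\circ$ are bounded by $C\delta$.*

*(ii) $N(\tau u)\le C\max(\tau^2,|\tau|^{d+1})N(u)$ for every real $\tau$.*

*(iii) Each of $N(u+w)$, $N_u(w)$ and $\langle\Phi'(u)w,w\rangle$ is at most $C(N(u)+N(w))$.*

*(iv) $|\langle\Phi(u)-\Phi(w),u-w\rangle-N(w)|\le\varepsilon N(w)+C_\varepsilon N(u)$ for every $\varepsilon>0$.*

*(v) For every $\Lambda\ge1$,*

$$|\langle\Phi(u)-\Phi'(0)u,w\rangle|\le C\Lambda^{-2}\sqrt{N(\Lambda u)\big(N(\Lambda u)+N(w)\big)}.$$

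*Proof* Suppose (i) fails. After dividing by the norm of the coefficients and passing to a limit, we obtain a nonzero monotone polynomial map $\Psi=\Psi^\circ$ on $\mathbb R^l$ with $N^\Psi(p)=0$ for each basis vector $p$. The symmetric positive semidefinite matrix $\Psi'(0)$ has zero diagonal, so it vanishes. Lemma 3.1 gives $\Psi=0$, a contradiction.

For (ii) and (iii), apply (i) to $G=(u)$ and to $G=(u,w)$.

For (iv), take $G=(\Lambda u,w)$. The polynomial $\tau\mapsto\langle\Phi(\tau\Lambda u)-\Phi(w),\tau\Lambda u-w\rangle$ has coefficients bounded by $C(N(w)+\Lambda^{d+1}N(u))$. Compare its values at $0$ and $1/\Lambda$, with $\Lambda$ large.

For (v), let $\delta>N(\Lambda u)$ and $\mu^2=\delta/(\delta+N(w))$. By (ii), $N(\mu w)\le C\delta$. By (i), the coefficients of degree at least two of $\tau\mapsto\langle\Phi(\tau\Lambda u),\mu w\rangle$ are bounded by $C\delta$. Evaluate the corresponding terms at $1/\Lambda$, divide by $\mu$, and let $\delta$ decrease to $N(\Lambda u)$. □

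Call a monotone polynomial map $\Psi$ on $\mathbb R^n$ *normalized* if $\Psi(0)=0$, if $N^\Psi\le1$ on the basis vectors, and if $N^\Psi(z)\ge1$ whenever $\|z\|_\infty\ge1$. By Lemma 3.2(i), the maps $\Psi^\circ$ with $\Psi$ normalized of degree at most $d$ form a compact set $\mathcal K$. Its elements are strictly monotone, by Lemma 3.1.

If $\Phi$ is a strictly monotone polynomial map and $\delta>0$, then $\delta^{-1}\Phi_{x,G}$ is normalized for some invertible $G$. To see this, maximize $|\det G|$ among matrices with columns in the compact set $\{N_x\le\delta\}$. Replacing one column by $Gz$ shows that $N_x(Gz)\le\delta$ implies $\|z\|_\infty\le1$. We fix a measurable choice of such a $G$.

### 3.2 Two Rigidity Properties

**Lemma 3.3** *Let $\Phi$ be a monotone polynomial map with $\Phi'(0)p=0$ and $N(p)>0$. Then $\operatorname{rank}\Phi'(\tau p)>\operatorname{rank}\Phi'(0)$ for all but finitely many $\tau$.*

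*Proof* The minors of $\Phi'(\tau p)$ are polynomials in $\tau$. Hence, if the assertion fails, the rank is constant near $\tau=0$. Let $p(\tau)$ be the orthogonal projection of $p$ on $\ker\Phi'(\tau p)$, and let $y(\tau)=\Phi'(\tau p)^Tp$. Then $y(0)=0$, and constancy of the rank gives $\|p-p(\tau)\|\le C\|y(\tau)\|$ near $0$.

By symmetry of second derivatives, $\dot y(\tau)$ is the gradient of $z\mapsto\langle\Phi'(z)p,p\rangle$ at $\tau p$. The gradient of $z\mapsto\langle\Phi'(z)p(\tau),p(\tau)\rangle$ vanishes at that point, where this nonnegative function is zero. Consequently

$$\|\dot y(\tau)\|\le C\|p-p(\tau)\|\le C'\|y(\tau)\|.$$

Gronwall's lemma gives $y=0$ near $0$, and therefore everywhere. Thus $N(p)=\int_0^1\langle y(\tau),p\rangle\,d\tau=0$, a contradiction. □

Define the subspace of *linear directions* of $\Phi$ by

$$\mathcal L(\Phi)=\{q:\ \Phi'(z+\tau q)=\Phi'(z)\text{ for all }z,\tau\}.$$

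Equivalently, $q\in\mathcal L(\Phi)$ if and only if $\Phi'(z)q$ does not depend on $z$.

**Lemma 3.4** *Let $\Phi$ be a strictly monotone polynomial map with $\Phi(0)=0$. Suppose that a vector $r$, points $z_i$ and invertible maps $G_i$ satisfy*

$$\langle r,z_i\rangle\to+\infty,\qquad N(z_i)\le C\langle r,z_i\rangle^2,\qquad\Phi_{z_i,G_i}\to\Phi,\qquad G_i^Tr\to r.$$

*Then $\langle r,q\rangle=1$ for some $q\in\mathcal L(\Phi)$.*

*Proof* Consider the pairs $(z,G)$ with $G$ invertible, $\langle r,z\rangle=t$ and $N(z)\le Ct^2$. The infimum of $\|\Phi_{z,G}-\Phi\|+\|G^Tr-r\|$ over these pairs is a semialgebraic function of $t$. It tends to $0$ along a sequence $t_i\to+\infty$. It is therefore defined for all large $t$, and tends to $0$. Semialgebraic choice gives a semialgebraic curve $(z(t),G(t))$ of such pairs, with

$$\Phi_t:=\Phi_{z(t),G(t)}\to\Phi,\qquad G(t)^Tr\to r.$$

Let $\mathcal S$ be the set of curves $\zeta$ such that $N(\zeta(t))=O(t^2)$ at infinity. It contains $z$ and all bounded curves. By Lemma 3.2(ii) and (iii), it is stable under sums and under multiplication by bounded scalar functions. It is also stable under the substitution $t\mapsto2t$.

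The Puiseux expansion of $z$ at infinity has finitely many terms $a_\alpha t^\alpha$ with $\alpha>0$. By inversion of a Vandermonde matrix, each of them is a linear combination of $z(t),z(2t),z(4t),\dots$, up to a bounded curve. Each therefore belongs to $\mathcal S$. Expanding term by term, we find that for fixed $\tau$

$$t\dot z(t)\in\mathcal S,\qquad t^2\big(z(t+\tau)-z(t)-\tau\dot z(t)\big)\in\mathcal S.$$

For $\zeta\in\mathcal S$ and $0<\Lambda\le t$, Lemma 3.2(ii) and (iii) give

$$N^{\Phi_t}\big(\Lambda t^{-1}G(t)^{-1}\zeta(t)\big)=N_{z(t)}\big(\Lambda t^{-1}\zeta(t)\big)\le C\Lambda^2.$$

The functions $N^{\Phi_t}$ are uniformly coercive for large $t$, so $t^{-1}G(t)^{-1}\zeta(t)$ is bounded. In particular, the semialgebraic curve $G(t)^{-1}\dot z(t)$ has a limit $q$, and

$$\langle r,q\rangle=1,\qquad N(\Lambda q)\le C\Lambda^2\ \ (\Lambda>0),\qquad b(t):=G(t)^{-1}\big(z(t+\tau)-z(t)\big)\to\tau q.$$

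We first show that the symmetric part of $\Phi'$ is invariant along $q$. For any $x$, $u$ and $\mu>0$, Lemma 3.2(iii) yields

$$\mu^2\langle\Phi'(x+\Lambda q)u,u\rangle\le C\big(\Lambda^2+N(x)+N(\mu u)\big).$$

Since $\mu$ is arbitrary, $\langle\Phi'(x+\Lambda q)u,u\rangle=o(\Lambda^2)$. A polynomial with this growth that is nonnegative on $\mathbb R$ is constant. Hence $N_{\tau q}=N$.

Now $\Phi_{t+\tau}=(\Phi_t)_{b(t),g(t)}$, where $g(t)=G(t)^{-1}G(t+\tau)$. By coercivity, $g(t)$ and its inverse are bounded as $t\to+\infty$. In the limit, $\Phi=\Phi_{\tau q,g_\tau}$ for some invertible $g_\tau$. This implies $N\circ g_\tau=N$, so $g_\tau^{-1}$ is bounded uniformly in $\tau$. Therefore

$$\Phi'(x+\tau q)=g_\tau^{-T}\Phi'(g_\tau^{-1}x)g_\tau^{-1}$$

is a bounded polynomial in $\tau$. It is constant, and $q\in\mathcal L(\Phi)$. □

## 4 The Randomized Newton Scheme: Average Behavior of the Steps

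Put $\delta_k=\rho\lambda_k$, $u_k=t_ks_k$, $v_k=F(x_k)$ and $e_k=v_{k+1}-v_k-F'(x_k)u_k$. Then $M_k(u_k)\le\delta_k$, and

$$v_{k+1}=(1-t_k)v_k-\lambda_ku_k+e_k,\qquad\omega_k:=-\langle v_k,u_k\rangle/\delta_k\ge0. \tag{4}$$

For parameters $A,\Lambda\ge1$, which are used only in the analysis, define

$$\sigma_k=\sqrt A\,t_k+\frac{\omega_k}{\sqrt A},\qquad D_k=\min\Big\{1,\ \Lambda^{-2}\sqrt{M_k(\Lambda u_k)/\delta_k}\Big\}.$$

In Section 5, $\sigma_k$ measures the progress of a step, and $D_k$ bounds its error in the same units.

**Proposition 4.1** *For every $\Lambda\ge1$ there is an integer $L=L(n,d,\gamma,\Lambda)$ with the following property. For every monotone polynomial map $F$ of degree at most $d$, all $x_0,\lambda_0,\rho$, and every $A\ge L$,*

$$\mathbb E\sum_{k<L}\Big(\min(\sigma_k,L)-\frac\Lambda2D_k\Big)\ge\frac L{16}. \tag{5}$$

*Proof* **Step 1: rescaling.** Choose $G_k$ such that $\Psi_k=\delta_k^{-1}(F+\lambda_kI)_{x_k,G_k}$ is normalized. Let $b_k=G_k^Tv_k/(\delta_k\sqrt A)$. On $\mathbb R\times\mathbb R^n$ define the monotone map

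$$\Phi_k(z_0,z')=\big(z_0-\langle b_k,z'\rangle,\ \Psi_k(z')+z_0b_k\big).$$

It satisfies $N^{\Phi_k}(z)=z_0^2+N^{\Psi_k}(z')$. Put $h=(1,0)$ and $p_k=(\sqrt A\,t_k,p_k')$, where $p_k'=G_k^{-1}u_k$. The definition of $s_k$ and the test (2) give

$$\Phi_k'(0)p_k=\sigma_kh,\qquad0\le\langle h,p_k\rangle\le\sigma_k,\qquad N^{\Psi_k}(p_k')\le1. \tag{6}$$

If $\bar t_k<1$, the length $2\bar t_k\le4t_k$ was rejected, and so

$$N^{\Phi_k}(4p_k)\ge1. \tag{7}$$

Let $g_k'=G_k^{-1}G_{k+1}$. The functions $N^{\Psi_{k+1}}$ and $N^{\Psi_k}_{p_k'}\circ g_k'$ agree within a factor $2$. Since $\|p_k'\|_\infty\le1$ and $\mathcal K$ is compact, $g_k'$ and its inverse are bounded in terms of $n$ and $d$.

The quantities $\lambda_k\|G_k\|^2/\delta_k$ and $G_k^Te_k/\delta_k$ are bounded as well; the second is the nonlinear part of $\Psi_k$ at $p_k'$. Hence (4) gives

$$b_{k+1}=(1+\gamma t_k)(1-t_k)g_k'^Tb_k+O(A^{-1/2}).$$

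With $g_k=\operatorname{diag}(1-t_k,g_k')$, it follows that

$$\Phi_{k+1}=(1+\gamma t_k)(\Phi_k)_{p_k,g_k}+R_k, \tag{8}$$

where $R_k$ is linear, of norm $O(t_k+A^{-1/2})$. Note that $t_k\le\sigma_k/\sqrt A$.

The skew-symmetric part of $\Phi_k'(0)$ need not be bounded. We record it through its graph $\Gamma_k$. This lies in the compact set of $(n+1)$-dimensional subspaces of $\mathbb R^{n+1}\times\mathbb R^{n+1}$ whose elements $(z,y)$ all satisfy $\langle z,y\rangle=0$. The state

$$\xi_k=(\Phi_k^\circ,\ \Gamma_k,\ p_k/\tau_k,\ \sigma_k/\tau_k)$$

is determined before $\tau_k$ is drawn. The variable $D_k$ is a bounded continuous function of $(\xi_k,\tau_k)$.

**Step 2: a stationary limit.** Suppose that for each $L$ some data, with $A\ge L$, violate (5). Shift the corresponding sequence $(\xi_k,\tau_k)$ by an independent index, uniform on $\{0,\dots,L-1\}$. The shifted sequence satisfies $\mathbb E\min(\sigma_0,L)\le\Lambda$, and one further shift changes its law by at most $1/L$ in total variation. By (6), these laws are tight. A subsequence converges to the law of a stationary sequence, for which we keep the same notation. In the limit, $\tau_k$ is uniform and independent of $\xi_k$, and Fatou's lemma gives

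$$\mathbb E\sigma_0<\infty,\qquad\mathbb E\Big(\sigma_0-\frac\Lambda2D_0\Big)\le\frac1{16}. \tag{9}$$

By Skorokhod's representation, we may assume that the convergence is almost sure. For each $k$, $\sigma_k$ then stays bounded, so $t_k\to0$ and $\bar t_k\to0$. Thus (7) and the inequalities in (6) persist, with $\Phi_k^\circ$ and $\Psi_k^\circ$ in place of $\Phi_k$ and $\Psi_k$. The equality in (6) becomes

$$\big(p_k,\ \sigma_kh-(\Phi_k^\circ)'(0)p_k\big)\in\Gamma_k.$$

Invertible linear maps act continuously on subspaces, so (8) also passes to the limit. Let $B_k$ be the skew-symmetric part of $(\Phi_k^\circ)'(p_k)$. Almost surely there is an invertible $g_k$, with $g_k^Th=h$, such that

$$\Phi_{k+1}^\circ=(\Phi_k^\circ)_{p_k,g_k}-g_k^TB_kg_k,\qquad\Gamma_{k+1}=\big\{(g_k^{-1}z,\ g_k^T(y+B_kz)):(z,y)\in\Gamma_k\big\}.$$

Let $V_k$ be the projection of $\Gamma_k$ on the first factor, and let $\Pi_k$ be the orthogonal projector on $V_k$. For $(z,y)\in\Gamma_k$, put

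$$\Theta_k(z)=\Pi_k\big(\Phi_k^\circ(z)+y\big).$$

This does not depend on $y$: by polarization, $(0,y)\in\Gamma_k$ implies $y\perp V_k$. The map $\Theta_k:V_k\to V_k$ is polynomial and strictly monotone, and $N^{\Theta_k}$ is the restriction of $N^{\Phi_k^\circ}$. With $h_k=\Pi_kh$, the preceding relations read

$$p_k\in V_k,\qquad\Theta_k'(0)p_k=\sigma_kh_k,\qquad\Theta_{k+1}=(\Theta_k)_{p_k,g_k},\qquad h_{k+1}=g_k^Th_k. \tag{10}$$

Here $g_k$ is regarded as an isomorphism of $V_{k+1}$ onto $V_k$. We shall prove that $p_0\in\mathcal L(\Theta_0)$ almost surely.

**Step 3: the effect of the random factor.** The form $\langle\Theta_k'(0)q,q\rangle=N^{\Theta_k}(q)$ is positive definite on $\mathcal L(\Theta_k)$. There is therefore a unique $q_k\in\mathcal L(\Theta_k)$ such that

$$r_k:=h_k-\Theta_k'(0)q_k\ \perp\ \mathcal L(\Theta_k). \tag{11}$$

These vectors are Borel functions of $\xi_k$, and $r_{k+1}=g_k^Tr_k$ by (10). With $\tilde p_k=p_k-\sigma_kq_k$, we have

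$$\Theta_k'(0)\tilde p_k=\sigma_kr_k,\qquad\sigma_k\langle r_k,p_k\rangle=\langle\Theta_k'(0)\tilde p_k,\tilde p_k\rangle\ge0.$$

Introduce the monotone map $\widetilde\Theta_k(s,z)=(\langle r_k,z\rangle,\Theta_k(z)-sr_k)$ on $\mathbb R\times V_k$, and put

$$\nu_k=\operatorname{rank}\Theta_k'(0)+\operatorname{rank}\widetilde\Theta_k'(0).$$

By (10), $\nu_{k+1}$ is the same sum of ranks evaluated at $z=p_k$, or equivalently at $z=\tilde p_k$. Given $\xi_k$, this point is $\tau_k$ times a fixed vector. Thus, almost surely, neither rank decreases. Since $(\nu_k)$ is stationary, almost surely neither rank increases.

Consider the event that $\tilde p_k\ne0$ and $\sigma_k\langle r_k,p_k\rangle=0$. It depends only on $\xi_k$. On this event, either $\sigma_k=0$ and $\tilde p_k\in\ker\Theta_k'(0)$, or $\langle r_k,p_k\rangle=0$ and $(\sigma_k,\tilde p_k)\in\ker\widetilde\Theta_k'(0)$. In both cases, Lemma 3.3 shows that one of the ranks increases almost surely. The event is therefore negligible. Almost surely, for every $k$,

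$$\text{either}\quad p_k\in\mathcal L(\Theta_k)\quad\text{or}\quad\langle r_k,p_k\rangle>0. \tag{12}$$

In particular, $\langle r_k,p_k\rangle\ge0$.

**Step 4: the second alternative is impossible.** Suppose that $\langle r_0,p_0\rangle>0$ with positive probability. By the ergodic theorem, almost every path in this event satisfies

$$\sum_{j<k}\sigma_j\le Ck,\qquad\sum_{j<k}\langle r_j,p_j\rangle\ge ck\qquad(k\ge1), \tag{13}$$

with positive constants depending on the path. By Poincaré's recurrence theorem, we may also assume that $(\Pi_k,\Theta_k\circ\Pi_k,r_k)$ converges to its initial value along a sequence $k_i\to\infty$. Fix such a path.

Write $\Theta=\Theta_0$ and $N=N^\Theta$. Let $H_k=g_0\cdots g_{k-1}$ and $z_k=\sum_{j<k}H_jp_j$. Then

$$\Theta_k=\Theta_{z_k,H_k},\qquad r_k=H_k^Tr_0,\qquad\langle r_0,z_k\rangle\ge ck,\qquad0\le\langle h_0,z_k\rangle\le Ck.$$

We claim that $N(z_k)=O(k^2)$. By (10),

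$$\Theta(z_k)=\sum_{j<k}(\sigma_jh_0+\eta_j),\qquad\eta_j:=\Theta(z_{j+1})-\Theta(z_j)-\Theta'(z_j)H_jp_j.$$

Put $K_k=k^2+\max_{j\le k}N(z_j)$. For $j<k$, (6) and (13) give $N_{z_j}(H_jp_j)\le1+\sigma_j^2\le CK_k$. Lemma 3.2(iii) gives $N_{z_j}(z_k)\le CK_k$. Hence Lemma 3.2(v), with $\Lambda=1$, yields

$$|\langle\eta_j,z_k\rangle|\le C(1+\sigma_j)\sqrt{K_k}.$$

Summing over $j$, we obtain $N(z_k)\le Ck^2+Ck\sqrt{K_k}$. The right-hand side is nondecreasing in $k$, so $K_k\le C'k^2+Ck\sqrt{K_k}$. This proves the claim.

Lemma 3.4 now applies to $\Theta$, the vector $r_0$, the points $z_{k_i}$ and the maps $H_{k_i}\Pi_{k_i}|_{V_0}$, which are invertible for large $i$. Its conclusion contradicts (11).

**Step 5: conclusion.** By (12) and Step 4, $p_0\in\mathcal L(\Theta_0)$ almost surely. Therefore, for all $\mu>0$,

$$N^{\Theta_0}(\mu p_0)=\mu^2\sigma_0\langle h_0,p_0\rangle\le\mu^2\sigma_0^2.$$

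With $\mu=4$, (7) gives $\sigma_0\ge1/4$. With $\mu=\Lambda$, we get $D_0\le\sigma_0/\Lambda$. Thus $\sigma_0-\Lambda D_0/2\ge1/8$ almost surely, contrary to (9). □

## 5 Linear Convergence

Let $F$ be monotone and analytic, with $Z\neq\emptyset$. The set $Z$ is convex, and by analyticity it is an affine subspace. Denote by $x^*$ the projection of $x_0$ on $Z$.

If $p$ is parallel to $Z$, then $\langle F(x),x-x^*-tp\rangle\ge0$ for all $t$. Hence $F(x)\perp p$ for all $x$, and consequently $s_k\perp p$. The iterates thus stay in an affine subspace that meets $Z$ only at $x^*$.

**Lemma 5.1** *If $F(x_k)\to0$ R-linearly, then $x_k\to x^*$ R-linearly.*

*Proof* Suppose that $\|x_k-x^*\|\ge\eta>0$ along a subsequence. Put $\mu_k=\eta/\|x_k-x^*\|$ and $y_k=x^*+\mu_k(x_k-x^*)$. For every $z$, monotonicity gives

$$\langle F(z),z-y_k\rangle\ge\mu_k\langle v_k,z-x_k\rangle\to0.$$

By Minty's lemma, every cluster point of $(y_k)$ is a zero of $F$. It lies in the above affine subspace at distance $\eta$ from $x^*$, which is impossible. So $x_k\to x^*$. The Łojasiewicz inequality, $\|F(x)\|\ge c\operatorname{dist}(x,Z)^m$ near $x^*$ for some $c,m>0$, gives the rate. □

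### 5.1 Polynomial Operators

**Theorem 5.1** *For all $n$, $d$ and $\gamma\in\,]0,1[$ there is $\kappa=\kappa(n,d,\gamma)<1$ with the following property. Let $F:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial map of degree at most $d$ that has a zero. Then, for all $x_0$, $\lambda_0>0$ and $\rho>0$, almost surely*

$$\limsup_{k\to\infty}\|F(x_k)\|^{1/k}\le\kappa,$$

*and $x_k$ converges R-linearly to $x^*$.*

*Proof* **Step 1: a Liapunov function.** Define

$$E(x)=\langle F(x),x-x^*\rangle,\qquad a_k=\frac{E(x_k)}{\delta_k},\qquad Y_k=a_k+\frac{\|x_k-x^*\|^2}{2\rho}.$$

These quantities are nonnegative. Substituting (4) and using $1/\delta_{k+1}=(1+\gamma t_k)/\delta_k$, we find

$$Y_{k+1}-Y_k=-t_ka_k-\omega_k+\frac{\gamma t_kE(x_{k+1})+N^F_{x_k}(u_k)+\frac12\lambda_k\|u_k\|^2+\langle e_k,x_k-x^*\rangle}{\delta_k}.$$

Apply Lemma 3.2 to $F(x_k+\cdot)-F(x_k)$, with $u=u_k$ and $w=x^*-x_k$. Part (iv) gives

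$$|E(x_{k+1})-E(x_k)|\le\varepsilon E(x_k)+C_\varepsilon\delta_k. \tag{14}$$

Part (v), used both with $1$ and with $\Lambda$, and part (ii) give

$$|\langle e_k,x_k-x^*\rangle|\le\delta_k\big(C_1\sqrt{a_k}\,D_k+C_\Lambda\big), \tag{15}$$

where $C_1\geq1$ does not depend on $\Lambda$.

Set $\beta=(1-\gamma)/16$ and $\Lambda=4C_1/\beta$, and take $L$ from Proposition 4.1. In Steps 1 to 3, all constants depend only on $n,d,\gamma$. Using (14) with $\gamma(1+\varepsilon)=(1+\gamma)/2$, we obtain

$$Y_{k+1}-Y_k\le-8\beta(t_ka_k+\omega_k)+C_1\sqrt{a_k}\,D_k+C. \tag{16}$$

**Step 2: one block of iterations.** Consider the block $iL\le j<(i+1)L$; sums in this step run over the block. Take $A=A_i:=\bar A+a_{iL}$, where $\bar A\ge L$ is a large constant. Put $T=\sum t_j\le L$, and

$$X_i=\sum\Big(\min(\sigma_j,L)-\frac\Lambda2D_j\Big).$$

The variables $X_i$ are uniformly bounded. By Proposition 4.1, their conditional expectations $\bar X_i$, given the preceding blocks, are at least $1/16$.

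Apply (14) with $\varepsilon=1/(2L)$, and note that $e^{-T}\delta_{iL}\le\delta_j\le\delta_{iL}$. For $\bar A$ large enough, we get throughout the block

$$a_j\ge\frac{a_{iL}}2-C,\qquad\sqrt{a_j}\le2\sqrt{A_i}\,e^{T/2}\le2\sqrt{A_i}\,(1+e^LT).$$

Choose $\bar A$ so that also $C_1Le^L\le\beta\sqrt{\bar A}$. Summing (16), and using $D_j\le1$, we obtain

$$Y_{(i+1)L}-Y_{iL}\le-2\beta\sum(A_it_j+\omega_j)+2C_1\sqrt{A_i}\sum D_j+C_2.$$

Now $A_it_j+\omega_j=\sqrt{A_i}\,\sigma_j$ and $2C_1=\beta\Lambda/2$. Hence

$$Y_{(i+1)L}-Y_{iL}+\beta\sum\omega_j\le-\beta\sqrt{A_i}\,X_i+C_2. \tag{17}$$

**Step 3: the elapsed time grows linearly.** Fix $y\ge\max(1,Y_0)$, and put $Q_i=y+\sum_{l\le i}\sqrt{A_l}$. By (17), $A_i\le\bar A+Y_{iL}\le CQ_i$. Therefore

$$\sum_i\frac{A_i}{Q_i^2}\le C\sum_i\frac{\sqrt{A_i}}{Q_i^{3/2}}\le\frac{2C}{\sqrt y}.$$

The weights $\sqrt{A_i}/Q_i$ are known at the start of block $i$. By Doob's inequality, with probability at least $1-C/\sqrt y$, all partial sums of the martingale $\sum_i\sqrt{A_i}(X_i-\bar X_i)/Q_i$ are at most $1/32$ in absolute value. On this event, summation by parts gives

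$$\sum_{l\le i}\sqrt{A_l}\,X_l\ge\frac{Q_i-y}{16}-\frac{Q_i}{16}\ge-y.$$

Then (17) yields

$$Y_{iL}+\beta\sum_{j<iL}\omega_j\le2y+C_2i\qquad\text{for all }i. \tag{18}$$

We use Proposition 4.1 a second time, with a constant $A=A^*\ge L$ such that $\sqrt{A^*}/32\ge1+3C_2/\beta$. Let $X_i^*$ be the corresponding block sums. By the Azuma-Hoeffding inequality, with probability tending to one as $y\to\infty$, we have $\sum_{l<i}X_l^*\ge i/32$ for all $i\ge y/C_2$. For these $i$,

$$\sum_{j<iL}(A^*t_j+\omega_j)\ge\frac{\sqrt{A^*}}{32}\,i,$$

whereas (18) gives $\sum_{j<iL}\omega_j\le3C_2i/\beta$. Thus $\sum_{j<iL}t_j\ge i/A^*$, and

$$\delta_{iL}\le\delta_0\exp\Big(-\frac{\gamma i}{2A^*}\Big)\qquad(i\ge y/C_2). \tag{19}$$

Letting $y\to\infty$, we conclude that almost surely this bound holds for all large $i$.

**Step 4: the residual.** By (2), $\|u_k\|\le\sqrt\rho$, so $\|x_k\|=O(k)$. Lemma 3.2(v), applied with unit vectors $w$, gives

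$$\|e_k\|+\lambda_k\|u_k\|\le C(1+k)^d\sqrt{\delta_k},$$

where $C$ now depends on the data. Since $(1-t_k)\sqrt{1+\gamma t_k}\le1$, it follows from (4) that

$$\|v_k\|\le C(1+k)^{d+1}\sqrt{\delta_k}.$$

By (19), we may take $\kappa=\exp(-\gamma/(4LA^*))$. Lemma 5.1 completes the proof. □

**Remark 5.1** The convergence cannot be superlinear in general. For $F(x)=x^3$, every regularized Newton step with $t_k\le1$ satisfies $|x_{k+1}|\ge\frac23|x_k|$.

### 5.2 Analytic Operators

**Theorem 5.2** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and real analytic, and suppose that it has a zero. Fix $x_0$, $\lambda_0>0$, $\gamma\in\,]0,1[$ and $\alpha>0$. There is $\rho_0>0$ such that, for every $\rho\in\,]0,\rho_0]$, with probability at least $1-\alpha$, both $F(x_k)\to0$ and $x_k\to x^*$ R-linearly.*

*Proof* We may assume that $x^*=0$ and $\rho\le1$.

**Step 1: polynomial models.** By Lemma 3.1, the set $W=\{p:N^F(p)=0\}$ is the zero set of $F^\circ$, and is a union of lines through $0$. Being convex, it is a subspace. The same lemma shows that $F^\circ$ takes its values in $W^\perp$. Hence $W$ lies in the kernel of $(F^\circ)'(x)^T$, and so in that of $(F^\circ)'(x)$. Thus $F^\circ=F^\circ\circ\Pi$, where $\Pi$ is the projector on $W^\perp$. By Lemma 3.1 again, $F^\circ$ is strictly monotone on $W^\perp$.

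Put $B=1+E(x_0)+\lambda_0\|x_0\|^2/2$ and $\mathcal U=\{E\le8B\}$. The set $\Pi\mathcal U$ is compact. Fix a ball centered at $0$ that contains it and the unit ball. The Łojasiewicz inequality provides an integer $m\ge2$ and $c>0$ such that

$$N_x^F(u)\ge c\|\Pi u\|^m \tag{20}$$

whenever $x\in\mathcal U$ and $\Pi u$ is in this ball.

For $x\in\mathcal U$, let $T_x$ be the Taylor polynomial of degree $2m$ of $u\mapsto F(x+u)-F(x)$. There is $K$, independent of $x$, such that the symmetric part of $T_x'(u)$ is at least $-K\|\Pi u\|^{2m}\Pi$ for every $u$. For $\|\Pi u\|\le1$ this follows from Taylor's formula and monotonicity; for $\|\Pi u\|\ge1$ it follows from the degree of $T_x$. Hence

$$P_x(u)=T_x(u)+K\|\Pi u\|^{2m}\Pi u$$

is a monotone polynomial map of degree at most $d=2m+1$.

The remainder $R_x(u)=F(x+u)-F(x)-P_x(u)$ has values in $W^\perp$ and depends on $u$ only through $\Pi u$. In the range of (20),

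$$\|R_x'(u)\|\le C\|\Pi u\|^{2m}. \tag{21}$$

If $\delta$ is small and either $N_x^F(u)\le\delta$ or $N^{P_x}(u)\le\delta$, then (20) and (21) give $\|\Pi u\|=O(\delta^{1/m})$. On bounded linear combinations of such vectors, $R_x$ and $R_x'$ are therefore $O(\delta^2)$.

**Step 2: the estimates persist.** Let $x_k\in\mathcal U$ and let $\delta_k$ be small. In the definitions of $D_k$ and $\Psi_k$, replace $F(x_k+\cdot)-F(x_k)$ by $P_{x_k}$. By (20) and (21),

$$N^{P_{x_k}}(u_k)\le2\delta_k,\qquad N^{P_{x_k}}(-x_k)\le CE(x_k).$$

Apply Lemma 3.2 to $P_{x_k}$. The remainder contributes $O(\delta_k^2)$ to (15). To the difference in (14) it contributes

$$\langle R_{x_k}(u_k),x_{k+1}\rangle-\langle R_{x_k}(-x_k),u_k\rangle=O\big(\delta_k^2+\delta_k^{1/m}E(x_k)\big).$$

So (15) holds, and (14) holds for $\delta_k$ small in terms of $\varepsilon$. In particular, for any given $L$ and for $\delta_0$ small enough, a block of $L$ steps that starts in $\{E\le3B\}$ remains in $\mathcal U$.

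Proposition 4.1 remains true for blocks starting in $\{E\le3B\}$, provided $\delta_0$ is small enough. Indeed, otherwise we could choose the counterexamples in its proof with $\delta_0\to0$ so fast that their first $L$ steps stay in $\mathcal U$. States of index at least $L$ may be assigned a fixed value, since they do not affect the limit. We have $\|G_k\|^2\le n\rho\le n$, so the rescaled remainder $\delta_k^{-1}G_k^TR_{x_k}(G_k\,\cdot)$ is $O(\delta_k)$ in $C^1$ norm on bounded sets. Hence (6), (7) and (8) hold up to errors that tend to zero. In (8) the additional error is a polynomial map of degree at most $d$. The stationary limit satisfies exactly the same relations as before, which is impossible.

Thus (17) and $\bar X_i\ge1/16$ hold for every block starting in $\{E\le3B\}$, with constants independent of $\rho$ for $\rho$ small.

**Step 3: the iterates stay in $\mathcal U$.** Let $i^*$ be the first $i$ with $E(x_{iL})>3B$. For $i\ge i^*$, replace $X_i$ and $X_i^*$ by $1$, and $A_i$ by $\bar A$. Apply Step 3 of the proof of Theorem 5.1 with $y=B/\delta_0\ge Y_0$. As $\rho\to0$, we have $y\to\infty$. Hence, with probability tending to one, (18) and (19) hold for all $i\le i^*$ in their respective ranges. On this event, for $i\le i^*$,

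$$E(x_{iL})\le\delta_{iL}Y_{iL}\le\delta_{iL}(2y+C_2i).$$

If $i\le y/C_2$, the last expression is at most $3B$. Otherwise it is at most $3C_2\delta_0\,i\,e^{-\gamma i/(2A^*)}$, which is also at most $3B$ when $\rho$ is small. Therefore $i^*=\infty$.

Finally, Lemma 3.2(v) for $P_{x_k}$ and (21) give $\|e_k\|=O(\sqrt{\delta_k})$ on $\mathcal U$. We conclude as in Step 4 of the proof of Theorem 5.1. □

## 6 Convex-concave Saddle Value Problems

Let $\ell:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ be differentiable and convex-concave. The operator $F=(\nabla_1\ell,-\nabla_2\ell)$ is monotone, and its zeros are the saddle points of $\ell$. Theorems 5.1 and 5.2 give the following.

**Corollary 6.1** *Suppose that $\ell$ has a saddle point. If $\ell$ is a polynomial, then almost surely the algorithm converges R-linearly to the saddle point nearest to its starting point. If $\ell$ is real analytic, the same holds with probability tending to one as $\rho\to0$.*

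This applies to the finite-dimensional case of the problem considered in [2, Section 6],

$$\min\{f(x)+g(y):\ Ax=By\},$$

where $A$ and $B$ are matrices. Its Lagrangian has the operator

$$F(x,y,z)=\big(\nabla f(x)+A^Tz,\ \nabla g(y)-B^Tz,\ By-Ax\big).$$

The coupling terms are skew-symmetric, so they cancel in $M_k$. Suppose that $f$ and $g$ are convex polynomials and that the minimum is attained. A multiplier exists, because the constraints are linear. Hence the primal and the dual iterates converge R-linearly, almost surely. This requires no second-order sufficient condition and no rank condition on $A$ or $B$.

## 7 Conclusion

For polynomial and analytic monotone equations in finite dimension, an Euler discretization of (1) with randomized step lengths converges linearly, in the probabilistic sense of Theorems 5.1 and 5.2. The solution may be degenerate to any order. Three questions remain open.

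a) Proposition 4.1 is proved by compactness. A quantitative proof would show how the rate depends on $n$ and $d$.

b) The random factor is essential only in the rank argument leading to (12). We do not know whether a simple deterministic rule can replace it.

c) System (1) makes sense for set-valued operators. Extending the theorems to the sum of an analytic operator and the normal cone of a polyhedron would cover degenerate monotone complementarity problems.

## References

1. Attouch, H., Svaiter, B.F.: A continuous dynamical Newton-like approach to solving monotone inclusions. SIAM J. Control Optim. 49, 574–598 (2011)
2. Attouch, H., Redont, P., Svaiter, B.F.: Global convergence of a closed-loop regularized Newton method for solving monotone inclusions in Hilbert spaces. J. Optim. Theory Appl. 157, 624–650 (2013)
3. Mishchenko, K.: Regularized Newton method with global $O(1/k^2)$ convergence. arXiv:2112.02089
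4. Doikov, N., Mishchenko, K., Nesterov, Yu.: Super-universal regularized Newton method. arXiv:2208.05888
5. Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Kluwer (1999)
6. Monteiro, R.D.C., Svaiter, B.F.: Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 914–935 (2012)
7. Attouch, H., Marques Alves, M., Svaiter, B.F.: A dynamic approach to a proximal-Newton method for monotone inclusions in Hilbert spaces, with complexity $O(1/n^2)$. arXiv:1502.04286
8. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212
9. Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J., Zhang, J.: Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557
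10. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. 15, 239–249 (2001)
11. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
12. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. 27, 537–563 (1985)
13. Karimireddy, S.P., Stich, S.U., Jaggi, M.: Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413
14. Nesterov, Yu.: Quartic regularity. Preprint (2022)
15. Lüthi, H.-J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. 10, 515–522 (1985)
16. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440
17. Raydan, M., Svaiter, B.F.: Relaxed steepest descent and Cauchy-Barzilai-Borwein method. Comput. Optim. Appl. 21, 155–167 (2002)
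18. Caffarelli, L.A.: Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. Ann. of Math. 131, 135–150 (1990)
19. Furstenberg, H.: Ergodic fractal measures and dimension conservation. Ergodic Theory Dynam. Systems 28, 405–422 (2008)
20. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
21. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 5–42 (1988)
22. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer (2002)
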